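\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Reg}{Reg}

\title{Online learning with dynamics:\\ Hidden convexity and stable regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with dynamics, a learner deploys policies in a stateful environment and is compared with the best fixed policy run from the first round. We ask which such problems are learnable against an adaptive adversary, and how fast. In the worst case over dynamics with fading memory, the answer is governed by one number, the \emph{convexity defect} $\Delta$ of the steady-state losses. When these losses are convex in finitely many semialgebraic or subanalytic features of the policy, the minimax policy regret is $\Delta T+O(\sqrt T)$. The feature map may be singular and need not have a continuous right inverse.

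The upper bound rests on a geometric theorem: every bounded, continuous, globally subanalytic map becomes Lipschitz when composed with the mirror map of a suitable regularizer. Thus the stability of regularized empirical risk minimization, which is a hypothesis in the theory of Bhatia and Sridharan, can be arranged by design.

As an application, we classify online control of exponentially stable non-linear plants with convex output costs and a penalty on motion. The regret is $O(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$, according to whether the set of steady-state outputs is a point, a larger convex set, or non-convex. We also show that without subanalyticity every exponent between $1/2$ and $2/3$ occurs.
\end{abstract}

\section{Introduction}

A learner that acts on a physical or social system changes the state in which it must act next. It is then natural to measure \emph{policy regret}, which evaluates each comparator on the states that it would itself have produced. Bhatia and Sridharan~\cite{BS} formulated this problem for arbitrary policies, losses and dynamics, and asked which instances are learnable. They bounded the minimax policy regret by a sequential Rademacher complexity plus the \emph{dynamic stability} of a regularized empirical risk minimizer (ERM).

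For a finite-dimensional class with Lipschitz counterfactual losses, the first term is $\widetilde O(\sqrt T)$. The question is therefore whether a stable regularized minimizer exists. For Markov decision processes and linear control, one can use explicit convex reformulations that depend regularly on the policy. A non-linear system may have no convex reformulation. If it has one, an arbitrarily small change in the convex variable may require a large change of policy, as happens when a robot arm passes through a singular configuration. The general remedy is mini-batching, which leads to regret of order $T^{2/3}$.

We show that the absence of convexity is a real obstruction, while singularities are not. Formally, consider systems whose cumulative loss equals a sum of \emph{steady losses} $c_t(\pi_t)$, up to an error proportional to the path length of the policies. The convexity defect $\Delta$ measures how well one policy can match a mixture of policies on all steady losses at once. We call the property $\Delta=0$ \emph{hidden convexity}.

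\paragraph{Our contributions.}
\begin{enumerate}
\item For steady losses that are convex in subanalytic features, we give a deterministic learner with policy regret $\Delta T+O(\sqrt T)$ (Theorem~\ref{thm:main}). There is no logarithmic factor and no non-degeneracy assumption.
\item We prove that every bounded, continuous, globally subanalytic map is Lipschitz in suitable mirror coordinates, with a constant that is uniform in families (Theorem~\ref{thm:geo}). This is the main technical result.
\item We show that $\Delta$ is the exact coefficient of $T$ in the worst case over the dynamics (Theorem~\ref{thm:lower}), and that the $\sqrt T$ rate fails for general compact policy classes (Proposition~\ref{prop:wild}).
\item We determine the order of the regret for every instance of a general non-linear control problem (Corollary~\ref{cor:control}). We also show that the non-linear control bound stated in~\cite{BS} needs an additional hypothesis (Section~\ref{sec:counter}).
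\end{enumerate}

\section{Related work}

\paragraph{Learning with memory.} Mini-batching for losses with memory appears in~\cite{MOSW,ADT}. The rate $\sqrt T$ is known for convex Lipschitz losses~\cite{AHM}. Against an oblivious adversary, lazy randomized algorithms attain it without convexity~\cite{GVW}, but an adaptive adversary defeats them~\cite{AT}. The condition $\Delta=0$ is a form of Fan's convex-likeness~\cite{Fan}. Our use of it follows Blackwell~\cite{Bla} for the upper bound and Cover~\cite{Cov} for the lower bound. The new step is to control the movement of the learner.

\paragraph{Online control and hidden convexity.} Square-root regret is known for Markov decision processes~\cite{EKM}, for linear systems~\cite{CHK,ABH}, and for non-linear systems under local controllability conditions~\cite{BPR}. Xu~\cite{Xu} characterizes learnability for linear systems through an equivalent problem with switching costs. That work can average trajectories, an operation that non-linear dynamics do not permit. Hidden convex losses without dynamics are studied in~\cite{GLH,BKP}, under a reparametrization with a regular inverse.

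\paragraph{Tame geometry.} The Yomdin--Gromov theorem~\cite{Yom,Gro} covers the graph of a semialgebraic map by finitely many charts with bounded derivatives. Theorem~\ref{thm:geo} provides a single Lipschitz chart that is also the gradient of a convex function, which is what a regret bound requires. Our induction on dimension is modelled on Lipschitz stratifications~\cite{Mos,Par}. Lemma~\ref{lem:slow} is a singular-value version of derivative estimates such as those in~\cite{KPaw}.

\section{Online learning with dynamics}

\subsection{Problem setup}

We use the game of~\cite{BS}, with a compact policy class $\Pi\subset\R^p$. All norms are Euclidean or operator norms. In round $t=1,\dots,T$:
\begin{itemize}
\item the learner draws $\pi_t\in\Pi$ from a distribution $q_t$, while the adversary chooses $(z_t,\zeta_t)$;
\item the learner pays $\ell(\pi_t,x_t,z_t)$ and observes $(z_t,\zeta_t)$;
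\item the state moves to $x_{t+1}=\Phi(x_t,\pi_t,\zeta_t)+w_t$, where $w_t$ is noise.
\end{itemize}
Let $x_t^\pi$ be the state reached by playing $\pi$ throughout. The policy regret and the value of the game are
\begin{align}
\Reg_T&=\sum_{t=1}^T\E_w\,\ell(\pi_t,x_t,z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\E_w\,\ell(\pi,x_t^\pi,z_t),\notag\\
\V_T&=\inf_{q_1}\sup_{z_1,\zeta_1}\E_{\pi_1}\cdots\inf_{q_T}\sup_{z_T,\zeta_T}\E_{\pi_T}\,[\Reg_T].\label{eq:value}
\end{align}
The adversary in~\eqref{eq:value} is adaptive: it sees $\pi_1,\dots,\pi_{t-1}$ before its move in round $t$.

Fix a nonempty class $\cL$ of $L_0$-Lipschitz functions on $\Pi$, the steady losses.

\begin{assumption}[Fading memory]\label{ass:fade}
The adversary's moves up to round $t$ determine a function $c_t\in\cL$. For all sequences of moves and of policies,
\[
\Big|\sum_{t=1}^T\E_w\,\ell(\pi_t,x_t,z_t)-\sum_{t=1}^Tc_t(\pi_t)\Big|\le L\sum_{t<T}\|\pi_{t+1}-\pi_t\|+M .
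\]
\end{assumption}

This is the usual consequence of contraction, uniform mixing or bounded Lipschitz memory. The two terms on the right correspond to the stability term and the mixing gap of~\cite{BS}.

\subsection{The convexity defect and tame problems}

\begin{definition}[Convexity defect]
With $\mu$ ranging over finitely supported distributions on $\Pi$, let
\[
\Delta=\sup_\mu\ \min_{\pi\in\Pi}\ \sup_{c\in\cL}\ \big[c(\pi)-\E_{\pi'\sim\mu}\,c(\pi')\big]\ \ge 0 .
\]
\end{definition}

We call a set \emph{tame} if it is globally subanalytic~\cite{DM}. This means that it is defined by a first-order formula over the reals using polynomials and analytic functions restricted to compact boxes. A map is tame if its graph is. A \emph{tame family} is one that is tame jointly with a finite-dimensional parameter. All semialgebraic sets are tame. So are trigonometric functions and networks with ReLU, sigmoid or softmax units, on bounded boxes.

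\begin{assumption}[Tame features]\label{ass:tame}
The set $\Pi$ is tame. There are a Lipschitz tame map $\phi:\Pi\to\R^n$ and a nonempty compact tame subset $\Psi$ of the unit ball such that $\cL$ consists of the functions $\bar c\circ\phi$, where $\bar c:\R^n\to\R$ is convex and has a subgradient in $\Psi$ at every point.
\end{assumption}

The costs $\bar c$ need not be tame. They include the linear functions $\ip\psi\cdot$ with $\psi\in\Psi$, so the subgradient inequality gives
\begin{equation}\label{eq:defect}
\Delta=\max_{y\in\conv\phi(\Pi)}\ \min_{\pi\in\Pi}\ \max_{\psi\in\Psi}\ \ip{\psi}{\phi(\pi)-y}.
\end{equation}
When $\Psi$ is the unit ball, $\Delta$ is the Hausdorff distance between $\phi(\Pi)$ and its convex hull.

\section{Upper bounds on the value}

We first record what mini-batching gives.

\begin{proposition}[Mini-batching]\label{prop:batch}
Under Assumption~\ref{ass:fade}, $\V_T\le\Delta T+O(T^{2/3}\sqrt{\log T})$.
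\end{proposition}

For tame problems the second term improves to the rate of convex learning without dynamics.

\begin{theorem}[Upper bound]\label{thm:main}
Under Assumptions~\ref{ass:fade} and~\ref{ass:tame}, a deterministic learner guarantees
\[
\Reg_T\le\Delta T+C\sqrt{(1+L)T}+2M
\]
on every sequence of adversarial moves. The constant $C$ depends only on $(\Pi,\phi,\Psi)$.
\end{theorem}

The natural strategy is to run an online linear optimizer on $K=\conv\phi(\Pi)$ and to answer its iterate $y_t$ with a policy $G(y_t)$ attaining the minimum in~\eqref{eq:defect}. The difficulty is that $G$ may be steep or discontinuous, and the adversary can make the iterates oscillate exactly where this happens. We overcome this by choosing the regularizer. For a strongly convex $\Omega$, write
\[
\nabla\Omega^*(\theta)=\arg\max_{x\in\R^n}\ \{\ip\theta x-\Omega(x)\}
\]
for its mirror map. This is the regularized ERM for the cumulative linear loss $-\theta$.

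\begin{theorem}[Stable regularization]\label{thm:geo}
Let $\mathcal F$ be a tame family of maps $\R^n\to[-1,1]^m$. There is a constant $C$ with the following property. For every continuous $F\in\mathcal F$ there is a $1$-Lipschitz function $r:\R^n\to\R$ such that $\Omega(x)=\frac12\|x\|^2+r(x)$ is $\frac12$-strongly convex and
\[
\|F(\nabla\Omega^*(\theta))-F(\nabla\Omega^*(\theta'))\|\le C\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\R^n .
\]
\end{theorem}

The constant does not depend on the modulus of continuity of $F$. This uniformity lets us treat discontinuous maps as well.

\begin{proposition}[Slow online linear optimization]\label{prop:slow}
Let $K\subset\R^n$ be compact, convex and tame, and let $G:K\to\R^m$ be bounded and tame. There is a constant $C$ such that, for all $T$ and $\eta>0$, a deterministic online algorithm chooses $y_t\in K$ with
\[
\max_{y\in K}\sum_{t=1}^T\ip{\psi_t}{y_t-y}\le\frac C\eta+4\eta T+1,
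\qquad
\sum_{t<T}\|G(y_{t+1})-G(y_t)\|\le C\eta T
\]
for every sequence of loss vectors with $\|\psi_t\|\le1$.
\end{proposition}

These are the guarantees that gradient descent has when $G$ is Lipschitz. As in~\cite{BS}, our results concern minimax rates. We do not estimate $C$ or claim computational efficiency. The proofs are in Appendices~\ref{app:geo} and~\ref{app:upper}.

\paragraph{Proof sketch for Theorem~\ref{thm:geo}.} We need $\|DF\,v\|\le C\|\nabla^2\Omega\,v\|$ for all $v$. For an increasing function of one variable, $r'=F$ works. In higher dimensions one cannot simply add a regularizer for each singularity, because $\|Av\|$ may be much larger than $\|(A+B)v\|$ for positive semidefinite $A$ and $B$.

Instead we enlarge $F$ to a map $f$ that also contains $\nabla r$, and prove $\nabla^2r\succeq(Df^\top Df)^{1/2}-CI$. A determinant argument converts this into the required bound. The inequality is first obtained with an error that blows up along a hypersurface. Each step of an induction adds curvature across the current singular set and leaves an error that blows up only along a set of smaller dimension. Curvature in the radial direction must be integrable if $r$ is to stay Lipschitz. Lemma~\ref{lem:radial} shows that an integrable amount suffices.

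\section{Lower bounds on the value}

Given $(\Pi,\cL)$, define the \emph{inertial instance} by
\[
x_1\in\Pi,\qquad x_{t+1}=\pi_t,\qquad \ell(\pi,x,c)=c(\pi)+L\|\pi-x\|\quad(c\in\cL).
\]
It satisfies Assumption~\ref{ass:fade} with $M=L\diam\Pi$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $(\Pi,\cL)$ and $L\ge L_0$, the inertial instance has $\V_T\ge\Delta T-L\diam\Pi$.
\end{theorem}

Together with Proposition~\ref{prop:batch}, this shows that $(\Pi,\cL)$ is learnable under all dynamics with fading memory if and only if $\Delta=0$. Together with Theorem~\ref{thm:main}, it shows that the worst-case value of a tame problem is $\Delta T+O(\sqrt T)$. The gap between $\sqrt T$ and $T$ is a consequence of tameness.

\begin{proposition}[Intermediate rates]\label{prop:wild}
For every $\alpha\in(0,1)$ there are a compact set $\Pi$ in a Euclidean space and a linear map $\phi$ with $\phi(\Pi)=[-1,1]$, such that the inertial instance with $L=2$ and all $1$-Lipschitz convex costs of $\phi$ has
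\[
\Delta=0\qquad\text{and}\qquad\V_T=\Theta\big(T^{(2-\alpha)/(3-\alpha)}\big).
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}. A particular system may be easier than the inertial one, since a learner can sometimes profit from transients. The first example below gives a class of systems for which the characterization holds instance by instance.

\section{Examples}

\subsection{Online non-linear control}

Let $\cX\subset\R^d$ and $\Pi$ be compact and tame. Let $\Phi:\cX\times\Pi\to\cX$ be continuous and tame, and Lipschitz in the state uniformly in $\pi$. We assume uniform exponential stability: each map $\Phi(\cdot,\pi)$ has a fixed point $x^*_\pi$, and there is an integer $\tau$ such that $\tau$ iterations at least halve the distance to $x^*_\pi$, for every policy and every starting state. No common contraction metric is required. Fix a Lipschitz tame output map $h:\cX\to\R^n$ and $\kappa>0$. In each round:
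\begin{itemize}
\item the learner chooses $\pi_t$, and the adversary chooses a $1$-Lipschitz convex function $\bar c_t$;
\item the state moves to $x_{t+1}=\Phi(x_t,\pi_t)$;
\item the learner pays $\bar c_t(h(x_t))+\kappa\|x_{t+1}-x_t\|$.
\end{itemize}

\begin{corollary}[Trichotomy]\label{cor:control}
Let $Y=\{h(x^*_\pi):\pi\in\Pi\}$. Then
\[
\V_T=\begin{cases}
O(1)&\text{if $Y$ is a single point,}\\
\Theta(\sqrt T)&\text{if $Y$ is convex and is not a single point,}\\
\Theta(T)&\text{if $Y$ is not convex.}
\end{cases}
\]
\end{corollary}

The proof is in Appendix~\ref{app:examples}. In particular, every such plant with a scalar output and a connected policy class has regret $O(\sqrt T)$.

For a planar example, take a two-link arm with joint angles $x\in[-4,4]^2$, servo dynamics $x_{t+1}=(x_t+\pi_t)/2$ with $\pi_t\in[-4,4]^2$, and hand position $h(x)=e^{ix^{(1)}}+e^{ix^{(2)}}$. Here $Y$ is a disc, so the regret is $\Theta(\sqrt T)$. This holds although $h$ is singular over the centre and the boundary of the disc and has no continuous right inverse.

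\subsection{A contractive system that is not learnable}\label{sec:counter}

Section~6.4 of~\cite{BS} states a bound $\V_T=O(\sqrt{T\log T})$ for contractive systems with Lipschitz parametric policies and Lipschitz losses. The following instance meets those hypotheses. Let $\pi,z\in[-1,1]$, and take
\[
x_1=0,\qquad x_{t+1}=\pi_t,\qquad \ell(\pi,x,z)=1-|x-z|/2 .
\]
If the adversary plays $z_t=x_t$, the learner pays $1$ in every round. From the second round on, the policies $1$ and $-1$ pay $1/2$ on average. Hence $\V_T\ge(T-1)/2$.

The argument in~\cite{BS} reuses one random perturbation in all rounds, and so presupposes an adversary that does not react to the realized policies. For the value~\eqref{eq:value}, a further condition such as hidden convexity is needed.

\subsection{Learning with memory through a factorized model}

Let $\Pi$ be the set of $d\times d$ matrices with $\|U\|_F\le1$. Suppose that the loss in round $t$ is a uniformly Lipschitz function of $(U_{t-m},\dots,U_t)$, with $m$ fixed. Suppose also that it equals $\bar c_t(UU^\top)$ when all its arguments equal $U$, where $\bar c_t$ is convex and $1$-Lipschitz.

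The triangle inequality gives Assumption~\ref{ass:fade}. The image $\{X\succeq0:\operatorname{tr}X\le1\}$ of $\Pi$ is convex, so Theorem~\ref{thm:main} gives $\V_T\le O(\sqrt T)$. No Lipschitz choice of factor exists, because $\|U\|_F=\sqrt{\operatorname{tr}X}$. The same argument extends the $\sqrt T$ rate of~\cite{AHM} to every Lipschitz tame parametrization of a convex set by a compact set.

\appendix

\section{Proof of Theorem~\ref{thm:geo}}\label{app:geo}

\subsection{Conventions and tools}

We first treat Lipschitz maps. The pairs $(F,\rho)$ for which $F\in\mathcal F$ is $(1/\rho)$-Lipschitz and $0<\rho\le1$ form a tame parameter set. All objects below depend on this parameter, and ``tame'' means jointly tame with it. The letter $C$ and the notation $O(\cdot)$ denote constants that depend on $\mathcal F$ but \emph{not on $(F,\rho)$}. We split the parameter set into finitely many tame pieces whenever discrete data, such as a number of cells, must be fixed.

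We use four standard facts, each of which holds uniformly in tame families.
\begin{enumerate}
\item[(T1)] \emph{O-minimality}~\cite{vdD,DM}. First-order definitions preserve tameness, and tame relations have tame selections. A tame set splits into at most $C$ cells compatible with given tame conditions. A tame map on $\R^j$ is $C^2$ off a closed tame set of dimension less than $j$. The boundary of an open tame subset of $\R^j$ has dimension less than $j$. Closures and tame images do not increase dimension. A tame function of one variable is monotone and $C^1$ between at most $C$ points, which depend tamely on the parameters.
\item[(T2)] \emph{Lipschitz cells}~\cite{Kur,KP}. A tame set is a union of at most $C$ tame sets, each of which is, in suitable orthonormal coordinates, the graph of a $C$-Lipschitz $C^1$ map on an open subset of some $\R^j$.
\item[(T3)] \emph{Preparation}~\cite{Par,LR}. The domain of a positive tame function $h$ of one variable splits into at most $C$ points and intervals. On each interval, $h(s)$ is within a factor $C$ of some $A|s-s_0|^q$, with $|q|\le C$ and $s_0$ outside the interval. Taking the middle third of the longest piece, an interval of length $a$ in the domain contains one of length $a/C$ on which $\log h$ varies by at most $C$.
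\item[(T4)] \emph{Power decay}~\cite{DM}. A bounded tame function on $[1,\infty)$ that tends to zero is $O(s^{-\varepsilon})$ for some $\varepsilon>0$. For a family, this is applied to the supremum over the parameters.
\end{enumerate}

For a closed set $X$, let
\[
d_X=\min\{1,\dist(\cdot,X)\},\qquad \omega_X=\frac1{\rho+d_X}\ge\frac12 .
\]
For a matrix $A$, let $\sigma_k(A)=\min_{\dim V=k}\|A|_V\|$. A \emph{list} is a tame $(C/\rho)$-Lipschitz map $f:\R^n\to\R^N$ with $N\le C$ and $\|f\|\le C$. We put $Q_f=(Df^\top Df)^{1/2}$, so that $\|Q_fv\|=\|Df\,v\|$. Statements about derivatives of lists hold almost everywhere.

For $0\le k<n$, a \emph{$k$-sheet} is the graph of a tame $C$-Lipschitz map $g:\R^k\to\R^{n-k}$ in some orthonormal coordinates $x=(u,x'')$. Vectors of the form $(0,x'')$ are \emph{vertical}. To a sheet we attach the functions
\[
y=x''-g(u),\qquad \delta=\sqrt{\rho^2+\|y\|^2},\qquad \hat y=y/\delta .
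\]
The distance to the sheet is at least $\|y\|/C$. Moreover,
\begin{equation}\label{eq:yhat}
D\hat y=\delta^{-1}(I-\hat y\hat y^\top)Dy,\qquad \|D\hat y\|\le C/\delta .
\end{equation}
Every tame set of dimension at most $k$ lies in a union of at most $C$ $k$-sheets. To see this, extend each coordinate of a map from (T2) by $u\mapsto\inf_z\{g(z)+C\|u-z\|\}$. If its domain has dimension less than $k$, let some of the dependent coordinates vary freely.

\subsection{Slow directions}

Away from a set of dimension less than $k$, a tame map varies slowly in $k$ directions.

\begin{lemma}\label{lem:slow}
Let $O\subset\R^n$ be open and tame. Let $f:O\to\R^N$ be $C^1$, and suppose that each coordinate is either tame and bounded by $C$, or the logarithm of a positive tame function. For $1\le k\le n$ there is a closed tame set $X$ with $\dim X<k$ such that
\[
\sigma_k(Df(x))\le C/d_X(x)\qquad\text{for all $x\in O$ with }d_X(x)\ge\rho/2 .
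\]
In particular, every list satisfies $\sigma_k(Df)\le C\omega_X$ for some such $X$.
\end{lemma}

\begin{proof}
Replacing a bounded coordinate $f_i$ by $\log(2C+f_i)$ changes its gradient by a bounded factor. We may therefore assume that all coordinates are logarithms. Their derivatives are tame. Introduce one more parameter $\rho'>0$, and let
\[
E_{n+1}=\{(x,w)\in O\times[\rho',\infty):\ \sigma_k(Df(x))>1/w\}.
\]
For $j=n+1,\dots,k$ we construct a tame set $E_{j-1}\subset E_j$ of dimension less than $j$, such that each $(x,w)\in E_j$ is within distance $Cw$ of $E_{j-1}$.

Decompose $E_j$ by (T2), and put the pieces of dimension less than $j$ into $E_{j-1}$. Each remaining piece is the image of a $C$-Lipschitz $C^1$ map $\gamma=(\xi,w):U\to\R^{n+1}$, where $U\subset\R^j$ is open and $\|D\gamma\,v\|\ge\|v\|$. Subdivide $U$, again putting lower-dimensional pieces into $E_{j-1}$. We may then assume that, throughout $U$:
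\begin{itemize}
\item each partial derivative of $w$, and of each $f_i\circ\xi$, has constant sign;
\item one fixed index $i$ maximizes $\|\nabla(f_i\circ\xi)\|$;
\item either $\|\nabla w\|\ge1/2$ everywhere, or $\|\nabla w\|<1/2$ everywhere.
\end{itemize}

We claim that $u+[-a,a]^j\subset U$ implies $a\le Cw(u)$. By the sign condition, there is a subcube $B$ of side $a$, with a corner at $u$, on which $w\le w(u)$.

If $\|\nabla w\|\ge1/2$, then $w$ drops by at least $a/2$ along the diagonal of $B$ that starts at $u$. Hence $a\le2w(u)$.

Otherwise $\|D\xi\,v\|\ge\|v\|/2$, so the image of $D\xi$ has dimension $j\ge k$. The definition of $E_{n+1}$ gives $\|\nabla(f_i\circ\xi)\|\ge1/(Cw(u))$ on $B$. Follow the diagonal of $B$ whose direction matches the signs of this gradient. Along it, $f_i\circ\xi$ increases at rate at least $1/(Cw(u))$. By (T3), $a\le Cw(u)$. This proves the claim.

Thus every $u\in U$ is within $Cw(u)$ of $\partial U$. Extend $\gamma$ continuously to $\partial U$. For each point of $\gamma(\partial U)$, select tamely a point of $\gamma(U)$ within distance $\rho'$, and add it to $E_{j-1}$. The added set has dimension less than $j$. Since $\rho'\le w$, this completes the construction.

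Let $X$ be the closure of the projection of $E_{k-1}$ to $\R^n$. Each step increases the last coordinate by at most a constant factor. Hence
\[
\dist(x,X)\le C_1\max\{\rho',\,1/\sigma_k(Df(x))\}\qquad\text{whenever }\sigma_k(Df(x))>0,
\]
where $C_1$ does not depend on $\rho'$. Take $\rho'=\rho/(4C_1)$. For a list, use $\|Df\|\le C/\rho$ at the points with $d_X<\rho/2$.
\end{proof}

Near a $k$-sheet there is one further slow direction, except at boundedly many scales. For a positive function $w(u)$ and an exponent $\varepsilon$, write
\[
\nu_w=\min\{\delta/w,\ w/\delta\}^{\varepsilon}.
\]

\begin{lemma}\label{lem:radial}
Fix a $k$-sheet, and let $f$ be a list whose coordinates include those of $\hat y$. There are a closed tame set $W\subset\R^k$ with $\dim W<k$, a rational constant $\varepsilon\in(0,1/2]$, and positive tame functions $w_1,\dots,w_N$ on $\R^k$ with $1\le N\le C$, such that
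\[
\min\{1,\ \delta\,\sigma_{k+1}(Df)\}\le C\sum_i\nu_{w_i}
\qquad\text{for almost every $x$ with }\delta\le d_W(u).
\]
\end{lemma}

\begin{proof}
Let $O$ be an open tame set of full measure on which $f$ and $y$ are $C^1$. Apply Lemma~\ref{lem:slow} to $(f,\log\delta)$, and let $W$ be the closure of the projection of the resulting set to $\R^k$. If $k=0$, take $W=\emptyset$. Write $d=d_W(u)$.

At each $x\in O$ with $\delta\le d$ there is a $k$-dimensional space $V$ on which $Df$ and $D\log\delta$ have norm at most $C/d$. Since $y=\delta\hat y$, we have $\|Dy|_V\|\le C\delta/d$. This is at most $1/2$ when $\delta\le c_0d$, for a small constant $c_0$.

In that case let $v\in V$, and let $e$ be vertical. Since $\|Dy\,e\|=\|e\|$,
\[
\|e\|\le C\|v+e\|+\tfrac12\|v\|\le(C+\tfrac12)\|v+e\|+\tfrac12\|e\| .
\]
So $\|v\|+\|e\|\le C\|v+e\|$. Testing $Df$ on $V+\R e$ gives
\begin{equation}\label{eq:trans}
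\sigma_{k+1}(Df)\le C\big(1/d+\|Df\,e\|/\|e\|\big)\qquad\text{for every vertical }e\ne0 .
\end{equation}

For $\rho\le s\le d$, let $a(u,s)$ be the supremum of $\min\{1,s\,\sigma_{k+1}(Df(x))\}$ over the points $x\in O$ that have base $u$ and satisfy $\delta(x)=s$. Put $a(u,s)=0$ if there is no such point, and for all other $s>0$. Where $a>0$, select tamely a point $x(u,s)$ attaining at least half the supremum.

Fix $u$. Off finitely many points, the curve $s\mapsto x(u,s)$ has a vertical velocity. Its norm is at least $1$, because $\delta(x(u,s))=s$. Using~\eqref{eq:trans} for $s\le c_0d$, and $a\le1$ for $c_0d<s\le d$, we obtain
\[
\frac{a(u,s)}s\le C\Big(\frac1d+\big\|\partial_s f(x(u,s))\big\|\Big).
\]
Each coordinate of $f(x(u,\cdot))$ is bounded and has at most $C$ monotone pieces. Therefore
\begin{equation}\label{eq:int}
\int_0^\infty a(u,s)\,\frac{ds}s\le C .
\end{equation}

By (T1), choose $w_1,\dots,w_N$ so that $a(u,\cdot)$ is monotone on each interval that contains no $w_i(u)$. Let $\Lambda=\min_i\max\{s/w_i,w_i/s\}$. If $\Lambda>1$, then $a(u,\cdot)\ge a(u,s)$ on one of the intervals $(s/\Lambda,s)$ and $(s,s\Lambda)$. By~\eqref{eq:int}, $a(u,s)\le C/\log\Lambda$.

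Let $a^*(\lambda)$ be the supremum of $a(u,s)$ over all parameters and all $(u,s)$ with $\Lambda\ge\lambda$. This is a single tame function. It is bounded by $1$ and tends to zero. By (T4), $a^*(\lambda)\le C\lambda^{-\varepsilon}$, and we may decrease $\varepsilon$ to a rational number at most $1/2$. At $s=\delta$ we have $\Lambda^{-\varepsilon}=\max_i\nu_{w_i}$, which proves the lemma.
\end{proof}

\subsection{The potential of a sheet}

\begin{lemma}\label{lem:pot}
Fix a $k$-sheet, a positive tame function $w$ on $\R^k$, and a rational constant $\varepsilon\in(0,1/2]$. There is a closed tame set $W_0\subset\R^k$ with $\dim W_0<k$ for which the following holds. Let $W\supset W_0$ be closed and tame, and put $d=d_W(u)$ and $\beta=1/\max\{\delta,d\}$. Then there is a $C^1$ function $P$ on $\R^n$ whose gradient is a list, such that almost everywhere:
\begin{enumerate}
\item[(a)] $\|\nabla^2P\|\le C/\delta$ and $\nabla^2P\succeq-C\beta I$;
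\item[(b)] $\nabla^2P$ has at least $n-k-1$ eigenvalues that are at least $1/\delta-C\beta$;
\item[(c)] $\nabla^2P$ has at least $n-k$ eigenvalues that are at least $\nu_w/(C\delta)-C\beta$;
\item[(d)] $\|\nabla^2P\,v\|\le C\|D\hat y\,v\|+C(\nu_w/\delta+\beta)\|v\|$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Derivative bounds on the base.} If $k=0$, take $W_0=\emptyset$. Otherwise apply Lemma~\ref{lem:slow} in $\R^k$, where $\sigma_k$ is the operator norm. Applying it to $\log w$ gives a set $W_1$. The map $(Dg,\ d_{W_1}\nabla\log w)$ is then bounded on the smooth part of $\{d_{W_1}>\rho/2\}$. Applying the lemma to this map gives a set $W_2$. Let $W_0$ consist of $W_1$, $W_2$, and a closed set of dimension less than $k$ off which $g$, $w$ and $d_{W_1}$ are $C^2$. By the product rule, wherever $d\ge\rho$,
\begin{equation}\label{eq:base}
\|D^2g\|\le C/d,\qquad\|\nabla\log w\|\le C/d,\qquad\|\nabla^2\log w\|\le C/d^2 .
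\end{equation}

\emph{The profile.} Let
\[
b=\frac1{1+(\delta/w)^\varepsilon},\qquad \Theta=\delta(2-b).
\]
With primes denoting derivatives in $\delta$, we have $\delta b'=-\varepsilon b(1-b)$. Hence
\[
\Theta'=2-b+\varepsilon b(1-b)\in[1,2],\qquad
\delta\Theta''=\varepsilon b(1-b)\big(1-\varepsilon(1-2b)\big)\in[\nu_w/C,\ C\nu_w].
\]
The last inclusion uses $\nu_w/4\le b(1-b)\le\nu_w$.

View $\Theta$ as a function of $y$ and $\lambda=\log w$. Then $\nabla_y\Theta$ and $\partial_\lambda\nabla_y\Theta$ are $O(1)$, while $\partial_\lambda\Theta$ and $\partial^2_\lambda\Theta$ are $O(\delta)$. On $\{\delta\le d\}$, the chain rule and~\eqref{eq:base} give $\nabla_x\Theta=O(1)$ and
\begin{equation}\label{eq:hess}
\nabla_x^2\Theta=Dy^\top\Big[\Theta''\,\hat y\hat y^\top+\frac{\Theta'}\delta\,(I-\hat y\hat y^\top)\Big]Dy+O(1/d).
\end{equation}
The bracket is positive definite with norm at most $C/\delta$, which gives (a) for $\Theta$. Restricting the quadratic form to vertical vectors orthogonal to $y$ gives (b). Restricting it to all vertical vectors gives (c). Part (d) follows from~\eqref{eq:yhat}. So $\Theta$ satisfies (a)--(d) on $\{\delta\le d\}$, where $\beta=1/d$.

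\emph{The cutoff.} Following the idea of Lasry and Lions~\cite{LL}, define
\[
R(u)=\sup_z\ \{d_W(z)^2-2\|u-z\|^2\}.
\]
Since $d_W$ is $1$-Lipschitz, $d^2\le R\le2d^2$. The function $R+2\|u\|^2$ is convex. The function
\[
R-2\|u\|^2=\sup_z\ \{(d_W(z)^2-\|z\|^2)-\|z-2u\|^2\}
\]
is concave, because the expression in braces is jointly concave. So $\nabla R$ is $4$-Lipschitz. As $R\ge0$, it follows that $\|\nabla R\|\le Cd$.

Fix a semialgebraic $C^2$ function $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put $P=\chi(\delta^2/R)\,\Theta$, with $P=0$ where $R=0$. The support of $P$ lies in $\{\delta\le d\}$. There $\delta^2/R$ has gradient $O(1/d)$ and Hessian $O(1/d^2)$. Hence $\|\nabla P\|\le C$ and $\|\nabla^2P\|\le C/\delta\le C/\rho$, so $\nabla P$ is a list.

On $\{\delta<d/2\}$ we have $P=\Theta$. Elsewhere $\beta\ge1/(2\delta)$, and (a)--(d) all follow from $\|\nabla^2P\|\le C/\delta$.
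\end{proof}

\subsection{Induction on the dimension of the singular set}

The next lemma turns eigenvalue bounds into a matrix inequality.

\begin{lemma}\label{lem:absorb}
Let $Q,H,M_1,\dots,M_N$ be symmetric matrices, let $e,\mu_1,\dots,\mu_N\ge0$, and let $V$ be a subspace of codimension $j$. Suppose that, for some $C_0$:
\begin{enumerate}
\item[(i)] each of $Q,H,M_1,\dots,M_N$ has norm at most $C_0e$ on $V$;
\item[(ii)] $M_i\succeq-C_0eI$, and $M_i$ has at least $j$ eigenvalues that are at least $\mu_i-C_0e$;
\item[(iii)] $H\succeq Q-C_0(e+\sum_i\mu_i)I$.
\end{enumerate}
Then $H+C_0\sum_iM_i\succeq Q-C_1eI$, where $C_1$ depends only on $C_0$ and $N$.
\end{lemma}

\begin{proof}
Let $J$ be the orthogonal projection onto $V^\perp$. By (i) and symmetry, each of the given matrices $A$ satisfies $\|A-JAJ\|\le2C_0e$.

We claim that $JM_iJ\succeq(\mu_i-4C_0e)J$. If $\mu_i\le3C_0e$, this follows from $M_i\succeq-C_0eI$. Otherwise, Weyl's inequality shows that $JM_iJ$ has $j$ eigenvalues that are at least $\mu_i-3C_0e>0$. These must be all its eigenvalues on $V^\perp$, which proves the claim.

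With (iii), we get $J(H+C_0\sum_iM_i-Q)J\succeq-(C_0+4NC_0^2)eI$. Removing the projections costs $O(e)$.
\end{proof}

\begin{lemma}\label{lem:induction}
For each $k=n-1,\dots,0,-1$ there are a list $f$ whose coordinates include those of $F$, a $C^1$ function $r$ with $\nabla r=Af$ for a constant matrix $A$ of norm at most $C$, and a closed tame set $X$ with $\dim X\le k$, such that
\begin{equation}\label{eq:ind}
\nabla^2r\succeq Q_f-C\omega_XI\qquad\text{almost everywhere.}
\end{equation}
For $k=-1$ the set $X$ is empty.
\end{lemma}

\begin{proof}
For $k=n-1$, take $f=F$ and $r=0$, and apply Lemma~\ref{lem:slow} with index $n$. Now assume the statement for some $k\ge0$.

\emph{Construction.} By Lemma~\ref{lem:slow}, we may enlarge $X$ so that also $\sigma_{k+1}(Df)\le C\omega_X$. Cover $X$ by a nonempty collection of at most $C$ $k$-sheets $\Gamma$. Then
\begin{equation}\label{eq:old}
\omega_X\le C\big(1+\max_\Gamma1/\delta_\Gamma\big).
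\end{equation}
Let $f'$ consist of $f$ and all the maps $\hat y_\Gamma$. For each sheet, apply Lemma~\ref{lem:radial} to $f'$. This gives a set $W_\Gamma$ and functions $w_{\Gamma,i}$. Enlarge $W_\Gamma$ so that Lemma~\ref{lem:pot} applies to each $w_{\Gamma,i}$. The conclusion of Lemma~\ref{lem:radial} is preserved, and $\dim W_\Gamma<k$ still holds.

Index the pairs $(\Gamma,i)$ by $a$, and write $P_a,\delta_a,\nu_a,\beta_a$ for the corresponding objects. Let $f''$ consist of $f'$ and all the gradients $\nabla P_a$.

Let $X'$ be the union of the sets $\{(u,g_\Gamma(u)):u\in W_\Gamma\}$ and of the set given by Lemma~\ref{lem:slow} for $f''$ with index $k$. If $k=0$, then $X'=\emptyset$. We have $\dim X'<k$. For each sheet, $\rho+d_{X'}\le C\max\{\delta_\Gamma,d_{W_\Gamma}(u)\}$. Consequently, with $\sigma_0=0$,
\begin{equation}\label{eq:new}
\beta_a\le C\omega_{X'},\qquad\sigma_k(Df'')\le C\omega_{X'} .
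\end{equation}

\emph{An intermediate error.} Put $e_1=\omega_{X'}+\sum_a\nu_a/\delta_a$. We claim that
\begin{equation}\label{eq:mid}
\sigma_{k+1}(Df'')\le Ce_1 .
\end{equation}
At a given point, take the sheet with the smallest $\delta$. By~\eqref{eq:yhat} and~\eqref{eq:old}, $\sigma_{k+1}(Df')\le C(1+1/\delta)$. If $\delta>d_{W_\Gamma}(u)$, then $1/\delta=\beta\le C\omega_{X'}$. If $\delta\le d_{W_\Gamma}(u)$, then $\delta\,\sigma_{k+1}(Df')\le C$, and Lemma~\ref{lem:radial} applies. In both cases $\sigma_{k+1}(Df')\le Ce_1$. Since $f'$ contains every $\hat y_\Gamma$, Lemma~\ref{lem:pot}(d) extends this bound to $f''$ on the same subspace.

\emph{First absorption.} The coordinates of $f''$ that are not in $f$ have gradients of norm at most $Cs$, where $s=\sum_a1/\delta_a$. Hence
\[
Q_{f''}^2\preceq Q_f^2+C^2s^2I\preceq(Q_f+CsI)^2 .
\]
The square root is operator monotone, so $Q_{f''}\preceq Q_f+CsI$. With~\eqref{eq:ind} and~\eqref{eq:old}, this gives $\nabla^2r\succeq Q_{f''}-C(e_1+s)I$.

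Apply Lemma~\ref{lem:absorb} with
\[
Q=Q_{f''},\quad H=\nabla^2r,\quad M_a=\nabla^2P_a,\quad e=e_1,\quad\mu_a=1/\delta_a,\quad j=n-k-1 .
\]
Condition (i) follows from~\eqref{eq:mid}, because $\nabla r$ and $\nabla P_a$ are bounded linear functions of $f''$. Condition (ii) follows from Lemma~\ref{lem:pot}(a),(b) and~\eqref{eq:new}. We obtain a function $r_1=r+C\sum_aP_a$ with
\[
\nabla^2r_1\succeq Q_{f''}-Ce_1I .
\]

\emph{Second absorption.} Apply Lemma~\ref{lem:absorb} again with the same $Q$ and $M_a$, and with
\[
H=\nabla^2r_1,\quad e=\omega_{X'},\quad\mu_a=\nu_a/(C\delta_a),\quad j=n-k .
\]
Condition (i) follows from~\eqref{eq:new}, and condition (ii) from Lemma~\ref{lem:pot}(a),(c). Condition (iii) is the result of the first absorption. We obtain $r_2=r_1+C\sum_aP_a$ with $\nabla^2r_2\succeq Q_{f''}-C\omega_{X'}I$. The triple $(f'',r_2,X')$ proves the statement for $k-1$.
\end{proof}

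\subsection{Completing the proof}

\paragraph{Lipschitz maps.} Lemma~\ref{lem:induction} with $k=-1$ gives a function $r_0$ and a matrix field $Q=Q_f$ with
\[
\|\nabla r_0\|\le C,\qquad\nabla^2r_0\succeq Q-CI,\qquad\|\nabla^2r_0\,v\|\le C\|Qv\|,\qquad\|DF\,v\|\le\|Qv\| .
\]
Put $B=2C$, $r=r_0/B$ and $\Omega=\frac12\|x\|^2+r$. Let $H=\nabla^2\Omega$ and $S=\frac12I+Q/B$. Then $H\succeq S$, so $\Omega$ is $\frac12$-strongly convex. Also $\|Sv\|\ge\max\{\|v\|/2,\|Qv\|/B\}$, so $\|Hv\|\le C\|Sv\|$.

The matrix $HS^{-1}$ therefore has norm at most $C$ and determinant at least $1$. Its inverse has norm at most $C^{n-1}$. It follows that
\[
\|DF\,v\|\le B\|Sv\|\le BC^{n-1}\|Hv\|\qquad\text{almost everywhere.}
\]
The map $\nabla\Omega$ is a bi-Lipschitz bijection of $\R^n$, with inverse $\nabla\Omega^*$. Hence $F\circ\nabla\Omega^*$ is Lipschitz, and its derivative is almost everywhere $DF\,H^{-1}$. Its Lipschitz constant is thus at most $BC^{n-1}$, which does not depend on $(F,\rho)$.

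\paragraph{Continuous maps.} Define $F_j(x)=\inf_z\{F(z)+j\|x-z\|\}$ coordinatewise. These maps are Lipschitz, belong to one tame family, and converge locally uniformly to $F$ as $j\to\infty$. Let $r_j$ and $\Omega_j$ be as above, normalized by $r_j(0)=0$.

Along a subsequence, $r_j$ converges locally uniformly to a $1$-Lipschitz function $r$. The limit $\Omega=\frac12\|x\|^2+r$ is $\frac12$-strongly convex. The maximizers $\nabla\Omega_j^*(\theta)$ lie within distance $1$ of $\theta$, so they converge to the unique maximizer $\nabla\Omega^*(\theta)$. Thus $F\circ\nabla\Omega^*$ is a pointwise limit of $C$-Lipschitz maps. \qed

\section{Proofs of upper bounds}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:batch}}

Take a $(1/T)$-net of $\Pi$. The logarithm of its size is $O(\log T)$. Divide time into blocks of length $\tau=\lceil T^{1/3}\rceil$, and run exponential weights over the net on the block sums of the $c_t$. When the weights are $\mu$, play throughout the block a policy $\pi$ with $c(\pi)\le\E_\mu c+\Delta$ for all $c\in\cL$. By Assumption~\ref{ass:fade},
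\[
\Reg_T\le\Delta T+O(\sqrt{\tau T\log T})+L_0+L\,(T/\tau)\diam\Pi+2M,
\]
which has the stated order. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}

\emph{A continuous substitute for $G$.} Rescale $G$ to take values in $[-1,1]^m$. Let $\tilde G=G\circ\proj_K$, and let $\Sigma$ be a closed tame set of dimension less than $n$ off which $\tilde G$ is continuous.

There are vectors $v_0,\dots,v_n$ of norm at most $1/T$ with $\bigcap_i(\Sigma-v_i)=\emptyset$. Indeed, let $Y$ be tame of dimension $j\ge0$. The set $\{(y,v):y\in Y,\ y+v\in\Sigma\}$ has dimension at most $j+n-1$. By the fibre dimension formula~\cite{vdD}, $\dim(Y\cap(\Sigma-v))<j$ for almost every $v$. Apply this at most $n+1$ times, starting from $Y=\R^n$.

Define
\[
\chi_i(x)=\frac{d_\Sigma(x+v_i)}{\max_jd_\Sigma(x+v_j)},\qquad
F(x)=\big(\chi_i(x),\ \chi_i(x)\,\tilde G(x+v_i)\big)_{i=0}^n .
\]
The map $F$ is continuous. It belongs to a tame family, parametrized by the $v_i$, that does not depend on $T$. Let $\Omega$ be given by Theorem~\ref{thm:geo}.

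\emph{The algorithm.} Start with $\theta_1=0$. In round $t$:
\begin{enumerate}
\item Compute $\xi_t=\nabla\Omega^*(\theta_t)$.
\item If $t>1$ and $\chi_{i_{t-1}}(\xi_t)\ge1/2$, keep $i_t=i_{t-1}$. Otherwise choose $i_t$ with $\chi_{i_t}(\xi_t)=1$.
\item Play $y_t=\proj_K(\xi_t+v_{i_t})$ and observe $\psi_t$.
\item Let $e_t$ be the unit vector along $\xi_t-\proj_K\xi_t$, or zero if $\xi_t\in K$. Set $\theta_{t+1}=\theta_t-\eta(\psi_t+e_t)$.
\end{enumerate}
The last step is the constraint reduction of Cutkosky and Orabona~\cite{CO}.

\emph{Regret.} For $y\in K$ we have $\ip{e_t}{\xi_t-y}\ge\|\xi_t-\proj_K\xi_t\|$. Also $\|y_t-\proj_K\xi_t\|\le1/T$. Hence
\[
\ip{\psi_t}{y_t-y}\le\ip{\psi_t+e_t}{\xi_t-y}+1/T .
\]
The conjugate $\Omega^*$ has a $2$-Lipschitz gradient, so
\[
\Omega^*(\theta_{t+1})\le\Omega^*(\theta_t)-\eta\ip{\psi_t+e_t}{\xi_t}+4\eta^2 .
\]
Sum over $t$ and use $\Omega^*(\theta_{T+1})\ge\ip{\theta_{T+1}}y-\Omega(y)$. This gives
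\[
\sum_t\ip{\psi_t+e_t}{\xi_t-y}\le\frac{\Omega(y)-\min\Omega}\eta+4\eta T .
\]
Since $r$ is $1$-Lipschitz, $\Omega(y)-\min\Omega\le(\|y\|+1)^2/2\le C$.

\emph{Movement.} By Theorem~\ref{thm:geo}, $\|F(\xi_{t+1})-F(\xi_t)\|\le C\eta$ in every round. If $i_{t+1}=i_t=i$, then $\chi_i\ge1/2$ at both points. Dividing $\chi_i\tilde G(\cdot+v_i)$ by $\chi_i$ shows that $\|G(y_{t+1})-G(y_t)\|\le C\eta$.

An index is abandoned only after its function $\chi_i$ has fallen from $1$ to below $1/2$. So there are at most $C\eta T$ changes of index. Each moves $G$ by at most $2\sqrt m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The set $K=\conv\phi(\Pi)$ is compact, and it is tame by Carath\'eodory's theorem. By~\eqref{eq:defect} and (T1), there is a tame map $G:K\to\Pi$ with $\ip\psi{\phi(G(y))-y}\le\Delta$ for all $y\in K$ and $\psi\in\Psi$.

Run the algorithm of Proposition~\ref{prop:slow} and play $\pi_t=G(y_t)$. Feed the algorithm a subgradient $\psi_t\in\Psi$ of $\bar c_t$ at $\phi(\pi_t)$. For every $\pi\in\Pi$,
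\[
c_t(\pi_t)-c_t(\pi)\le\ip{\psi_t}{\phi(\pi_t)-\phi(\pi)}\le\Delta+\ip{\psi_t}{y_t-\phi(\pi)} .
\]
Apply Assumption~\ref{ass:fade} to the learner's sequence and to the constant sequence $\pi$. This yields
\[
\Reg_T\le\Delta T+C/\eta+4\eta T+1+CL\eta T+2M .
\]
Take $\eta=1/\sqrt{(1+L)T}$. \qed

\section{Proofs of lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $\epsilon>0$. By the definition of $\Delta$, there is a distribution $\mu$ such that every $x\in\Pi$ admits some $c\in\cL$ with $c(x)-\E_\mu c\ge\Delta-\epsilon$. The adversary knows $x_t$, and it plays such a function $c_t$.

Since $L\ge L_0$, the learner pays at least $c_t(x_t)$ in round $t$. A fixed policy drawn from $\mu$ pays at most $\sum_t\E_\mu c_t+L\diam\Pi$ on average. So $\Reg_T\ge(\Delta-\epsilon)T-L\diam\Pi$ on every play. Let $\epsilon\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:wild}}

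By Assouad's theorem~\cite{Ass}, there is a map $\gamma:[-1,1]\to\R^N$ with
\[
|a-a'|^\alpha\le\|\gamma(a)-\gamma(a')\|\le C|a-a'|^\alpha .
\]
Let $\Pi=\{(a,\gamma(a)):|a|\le1\}$, and let $\phi$ be the first coordinate. Write $a_t=\phi(\pi_t)$ and $a_0=\phi(x_1)$. Use blocks of length $\tau=\lceil T^{(1-\alpha)/(3-\alpha)}\rceil$, and let $B=\lfloor T/\tau\rfloor$.

\emph{Upper bound.} Run projected gradient descent on the block averages of the costs, with step size $B^{-1/2}$. Its regret on the costs is $O(\tau\sqrt B)$, and its movement in $\Pi$ is $O(B^{1-\alpha/2})$. Both have the stated order.

\emph{Lower bound.} We use a slowly revealed martingale, in the spirit of~\cite{MZ}. Let $s=1/\lceil2\sqrt B\rceil$. Let $S_0=0,S_1,\dots,S_B$ be a symmetric random walk with step $s$, stopped at $\pm1$. By Kolmogorov's inequality, it is stopped with probability at most $Bs^2\le1/4$.

In block $i$ the adversary plays the cost $a\mapsto z_ta$, where $z_t=\operatorname{sign}(a_{t-1}-S_i)$. After block $B$ it plays zero. We compare the learner with the policy whose first coordinate is $S_B$. For $t$ in block $i$, the martingale property gives $\E[z_tS_B]=\E[z_tS_i]$. The movement penalty in round $t$ is at least $|a_t-a_{t-1}|+|a_t-a_{t-1}|^\alpha$. Hence
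\[
\E\Reg_T\ge\sum_{i=1}^B\ \E\sum_{t\in\text{block }i}\big(|a_{t-1}-S_i|+|a_t-a_{t-1}|^\alpha\big)-C .
\]
With probability at least $3/8$, the position held just before block $i$ is at distance at least $s$ from $S_i$. In that event, the learner either stays at distance at least $s/2$ from $S_i$ throughout the block, or moves by at least $s/2$. Since $x\mapsto x^\alpha$ is subadditive, the block contributes at least $\min\{\tau s/2,(s/2)^\alpha\}$. Both terms have order $T^{-\alpha/(3-\alpha)}$, and $B$ has order $T^{2/(3-\alpha)}$. \qed

\section{Proof of Corollary~\ref{cor:control}}\label{app:examples}

Constants in this section depend on the instance. The fixed point $x^*_\pi$ is unique, so we may identify $\pi$ with the pair $(\pi,x^*_\pi)$. These pairs form the compact tame set $\{(\pi,x):\Phi(x,\pi)=x\}$. On it, $\phi(\pi)=h(x^*_\pi)$ is Lipschitz and tame, with image $Y$.

\paragraph{Upper bounds.} Let the learner hold a policy $\pi_b$ during the $b$-th block of $\tau$ rounds. Let $e_b$ be the distance from the first state of that block to $x^*_{\pi_b}$. Stability gives $e_{b+1}\le e_b/2+\|\pi_{b+1}-\pi_b\|$, so
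\[
\sum_be_b\le2\diam\cX+2\sum_b\|\pi_{b+1}-\pi_b\| .
\]
Since $\Phi$ is Lipschitz in the state, the state stays within $Ce_b$ of $x^*_{\pi_b}$ during block $b$. Each loss in the block is therefore within $Ce_b$ of $\bar c_t(\phi(\pi_b))$. In particular,
\begin{equation}\label{eq:fixed}
\text{every fixed policy $\pi$ has total loss }\sum_t\bar c_t(\phi(\pi))+O(1).
\end{equation}

The game whose rounds are blocks, with averaged losses, satisfies Assumptions~\ref{ass:fade} and~\ref{ass:tame}, with $\Psi$ the unit ball. If $Y$ is convex then $\Delta=0$, and Theorem~\ref{thm:main} gives $\V_T\le O(\sqrt T)$. An incomplete last block adds $O(1)$. If $Y$ is a point, any fixed policy has regret $O(1)$ by~\eqref{eq:fixed}. In all cases $\V_T\le O(T)$, since $\cX$ is compact and the costs are Lipschitz.

\paragraph{Lower bounds.} Zero costs give $\V_T\ge-O(1)$, by~\eqref{eq:fixed}.

Suppose that $Y$ contains two points $y\ne y'$, and let $v$ be the unit vector along $y-y'$. The adversary plays $\bar c_t=\epsilon_t\ip v\cdot$ with independent uniform signs $\epsilon_t$. The learner's expected loss is nonnegative. By~\eqref{eq:fixed}, the better of the two corresponding policies has expected loss
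\[
-\tfrac12\|y-y'\|\ \E\Big|\sum_t\epsilon_t\Big|+O(1).
\]
Hence $\V_T$ is at least of order $\sqrt T$.

Finally, suppose that there is a point $y\in\conv Y\setminus Y$. Write $\Phi_\pi=\Phi(\cdot,\pi)$. Stability and the Lipschitz property give
\[
\|x-x^*_\pi\|\le2\|\Phi_\pi^\tau(x)-x\|\le C\|\Phi_\pi(x)-x\| .
\]
So $\dist(h(x_t),Y)\le C_0\|x_{t+1}-x_t\|$ for a constant $C_0>0$, whichever policy is played.

Put $\lambda=\min\{1,\kappa/C_0\}$. The adversary plays $\bar c_t=\lambda\ip{v_t}{\cdot-y}$, where $v_t$ is a unit vector with $\ip{v_t}{h(x_t)-y}=\|h(x_t)-y\|$. In every round the learner pays at least
\[
\lambda\|h(x_t)-y\|+\lambda\dist(h(x_t),Y)\ge\lambda\dist(y,Y)>0 .
\]
The affine function $\sum_t\bar c_t$ vanishes at $y\in\conv Y$, so it is nonpositive at some point of $Y$. By~\eqref{eq:fixed}, the best fixed policy pays at most $O(1)$. Therefore $\V_T\ge\lambda\dist(y,Y)\,T-O(1)$. \qed

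\begin{thebibliography}{99}
\small
\bibitem{ABH} N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
\bibitem{AT} J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.
\bibitem{AHM} O. Anava, E. Hazan and S. Mannor. Online learning for adversaries with memory: price of past mistakes. \emph{NeurIPS}, 2015.
\bibitem{ADT} R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.
\bibitem{Ass} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111, 1983.
\bibitem{BKP} A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
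\bibitem{BS} K. Bhatia and K. Sridharan. Online learning with dynamics: a minimax perspective. arXiv:2012.01705, 2020.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{BPR} W. Brown, C. Papadimitriou and T. Roughgarden. Online Stackelberg optimization via nonlinear control. \emph{COLT}, 2024.
\bibitem{CHK} A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar. Online linear quadratic control. \emph{ICML}, 2018.
\bibitem{Cov} T. Cover. Behavior of sequential predictors of binary sequences. \emph{Fourth Prague Conference on Information Theory}, 1965.
\bibitem{CO} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
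\bibitem{EKM} E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{GVW} S. Geulen, B. V\"ocking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.
\bibitem{GLH} U. Ghai, Z. Lu and E. Hazan. Non-convex online learning via algorithmic equivalence. \emph{NeurIPS}, 2022.
\bibitem{Gro} M. Gromov. Entropy, homology and semialgebraic geometry. \emph{Ast\'erisque} 145--146, 1987.
\bibitem{Kur} K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. \emph{Lecture Notes in Math.} 1524, 1992.
\bibitem{KP} K. Kurdyka and A. Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.} 43, 2006.
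\bibitem{KPaw} K. Kurdyka and W. Paw{\l}ucki. Subanalytic version of Whitney's extension theorem. \emph{Studia Math.} 124, 1997.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.
\bibitem{LR} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47, 1997.
\bibitem{MOSW} N. Merhav, E. Ordentlich, G. Seroussi and M. Weinberger. On sequential strategies for loss functions with memory. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{MZ} J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. \emph{Israel J. Math.} 27, 1977.
\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{Par} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.} 27, 1994.
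\bibitem{Xu} Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\bibitem{Yom} Y. Yomdin. Volume growth and entropy. \emph{Israel J. Math.} 57, 1987.
\end{thebibliography}

\end{document}
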